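\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\eps}{\varepsilon}

\title{Nearly Linear Hardness in the Width for Road Pricing on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In road pricing, a seller puts tolls on the edges of a graph to maximize revenue, and each driver buys a cheapest path between her two endpoints if she can afford it. Constantinescu, Turko and Wattenhofer gave an $O(\omega^2\log m)$-approximation for complete $m\times\omega$ grids of fixed width $\omega$, and asked whether a constant ratio is possible. We prove that any such constant must grow almost linearly with the width: for every sufficiently large fixed $\omega$, the problem is NP-hard to approximate within a factor of $\Omega(\omega/\log\omega)$. This is tight up to the factor $\log\omega$, as we also give a polynomial-time $O(\omega)$-approximation for complete grids. The reduction places a copy of Label Cover at every internal node of a tree, using one grid column per level. A good labeling earns revenue on all $\omega-1$ levels at once. If no good labeling exists, a martingale argument shows that no pricing earns more than $O(\log\omega)$ levels' worth.
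\end{abstract}

\section{Introduction}

The owner of a road network has to set one toll per road, although each road is shared by many trips with different budgets. When the network has cycles, the tolls also decide which routes are taken. A long and narrow street grid is a simple network of this kind, and its width measures how many routes can run side by side. We ask how quickly pricing gets harder as the width grows. The problem is the following.

\begin{quote}
The input is an undirected graph $G=(V,E)$ and an explicitly listed multiset $B$ of drivers $(u,v,b)$, with endpoints $u,v\in V$ and a budget $b\ge0$. Under prices $p:E\to\mathbb{R}_{\ge0}$, a driver pays the cost of a cheapest $u$-$v$ path if that cost is at most $b$, and pays nothing otherwise. We seek prices that maximize the total payment, whose optimal value we denote by $\OPT$.
\end{quote}

The main known results concern the following graph classes.
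\begin{enumerate}[nosep]
\item On paths (the \emph{highway problem}), the problem is NP-hard \cite{BK} and has a polynomial-time approximation scheme \cite{GR}.
\item On trees, it is APX-hard \cite{GHK} and has an $O(\log|E|/\log\log|E|)$-approximation \cite{GS}. The same ratio is achievable on cactus graphs \cite{TB}.
\item On complete grids with $m$ rows and a fixed number $\omega$ of columns, Constantinescu, Turko and Wattenhofer \cite{CTW} obtain the ratio $24\omega^2\log m$.
\end{enumerate}
On general graphs, a uniform price gives the ratio $O(\log|E|+\log|B|)$ \cite{BBM}.

The authors of \cite{CTW} ask whether grids of small width admit a constant ratio. Their algorithm may spend time exponential in a function of $\omega$, so one might even hope for one constant that works for every fixed width. We know of no published lower bound for grids that grows with the width.

\textbf{Our Contribution.} We show that, unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time guarantee that depends only on the width is $\Omega(\omega/\log\omega)$, however fast the exponent of the running time grows with $\omega$. We also give an $O(\omega)$-approximation, so the lower bound cannot be raised by more than a factor of $O(\log\omega)$. The best constant for complete grids of width $\omega$ is therefore $\omega^{1-o(1)}$, assuming $\mathrm{P}\neq\mathrm{NP}$.

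\subsection{More Related Work}

\textbf{Hardness of Pricing.} Strong lower bounds are known when buyers may ask for arbitrary bundles \cite{DFHS,CLN}. On a grid, the bundles are paths, and the seller can reroute them by changing prices. Like Khandekar et al.\ \cite{KKMS} and Lee \cite{Lee} in their work on graph vertex pricing, we use widely separated budgets with inversely proportional multiplicities. Our encoding of labels by random subsets is the biased long code \cite{DS}, and its use here resembles the partition systems of \cite{Fei}.

\textbf{Fitting Ultrametrics.} With separated budgets, pricing becomes the task of finding an ultrametric that agrees with many prescribed distances. Cohen-Addad, Fan, Lee and de Mesmay \cite{CFLM} ruled out constant ratios for that task under the Unique Games Conjecture. We need instances whose good ultrametrics fit into a grid that is not much wider than the gap, and we use a different reduction.

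\textbf{Decompositions.} Our algorithm combines the highway scheme of \cite{GR} with the random partition idea of Balcan and Blum \cite{BB}. Its analysis adapts the shortest path decompositions of Abraham, Filtser, Gupta and Neiman \cite{AFGN}, including their two coordinates per path, and the connected $0$-extensions of Englert et al.\ \cite{EGK}. We prove the versions that we need.

\subsection{Our Results and Technical Overview}

All grids in this paper are complete, with $m$ rows and $\omega$ columns. Our main result is the lower bound. We have not optimized its constants.

\begin{theorem}\label{thm:hard}
For every fixed $\omega\ge250$, it is NP-hard to approximate the maximum revenue on complete grids of width $\omega$ within any factor smaller than
\[ \frac{\omega-1}{60+32\ln\omega}. \]
\end{theorem}

\begin{theorem}\label{thm:alg}
There is a deterministic $O(\omega)$-approximation algorithm for complete grids of width $\omega$. It runs in polynomial time even if $\omega$ is part of the input.
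\end{theorem}

A tree of depth $h=\omega-1$ fits into a grid of width $\omega$, whatever its degrees. In our tree, every internal node has \emph{payer} children and \emph{sink} children, and its drivers travel from below a payer to below a sink. The toll above a payer encodes a label. The budgets used inside a sink's subtree are much larger than those of its parent's drivers. To let these drivers through, the seller gives up the revenue inside that subtree. She can afford this for a $1/h$ fraction of the sinks on each level. A satisfying labeling points to a choice of sinks that is $h$ times as profitable as a random one.

The difficulty is that the seller does not have to follow the tree, since all other grid edges are available to her. We therefore bound the revenue of every ultrametric on the leaves. We first show that, without a good labeling, she gains almost nothing from the correlation between labels and sinks. We then bound what is left, over all $h$ levels together, by $O(\log h)$. The reason is that a leaf can use each large cluster of leaves on only one level, while the density of the cluster along a random branch is a martingale.

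The algorithm of Theorem~\ref{thm:alg} takes the better of two pricings. One charges for entering single vertices, and the other charges for moving between rows. We show that most of the optimal payments split into a part that depends on one endpoint, a part that depends on the other, and a part collected by one of $O(\omega)$ highways.

\section{Hard Instances}\label{sec:construction}

Fix $\omega\ge250$ and put $h=\omega-1$. In this section we describe the reduction and analyze the satisfiable case.

\subsection{Label Cover}

A Label Cover instance consists of a biregular bipartite graph $(L,R,\mathcal{E})$ and a map $\pi_e:\Zq\to\Zq$ for each edge $e$. Labels $(a_i)_{i\in L}$ and $(c_j)_{j\in R}$ \emph{satisfy} the edge $e=(i,j)$ if $\pi_e(a_i)=c_j$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies. The next theorem follows from the PCP theorem \cite{AS,ALMSS} and parallel repetition \cite{Raz}. See \cite{Fei} for the regularity. The two label sets can be made equal by padding.

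\begin{theorem}\label{thm:lc}
There is a constant $C$ such that for every $\eta\in(0,1/2]$ and some $q\le\eta^{-C}$, it is NP-hard to distinguish Label Cover instances over $\Zq$ of value $1$ from those of value at most $\eta$.
\end{theorem}

Put $\eps=h^{-2}$, and fix $\eta$ so small that
\begin{equation}\label{eq:eta}
2\eta^{1/4}\le\eps
\qquad\text{and}\qquad
\frac{\eta^{-C}+1}{\eps}\,\exp\bigl(-2\eps^2\eta^{-1/4}\bigr)\le\eps .
\end{equation}
Thus $\eta$ and $q$ depend only on $\omega$. Arguments of $\pi_e$ are always read modulo $q$.

\subsection{Construction}

\textbf{The tree.} All leaves of our rooted tree have depth $h$. Each internal node $x$ has a \emph{payer child} $x(i,\theta)$ for every $i\in L$ and $\theta\in\Zq$, and a \emph{sink child} $x(j,S)$ for every $j\in R$ and $S\subseteq\Zq$.

We weight the tree by a random walk from the root. At an internal node $x$, the walk chooses a uniform $j\in R$ and then tosses a fair coin.
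\begin{itemize}[nosep]
\item On heads, it chooses a uniform edge $e=(i,j)$ at $j$ and a uniform $\theta\in\Zq$, and moves to $x(i,\theta)$.
\item On tails, it puts each label into a set $S$ independently with probability $1/h$, and moves to $x(j,S)$.
\end{itemize}
Let $\mu(x)$ be the probability of visiting $x$, and let $\mu_x$ be the distribution of the final leaf of a walk started at $x$. Summing over internal nodes gives $\sum_x\mu(x)=h$.

A \emph{trial at $x$} chooses a uniform $j\in R$ and then runs both continuations independently. The heads continuation produces $e$, $\theta$ and a leaf $u$. The tails continuation produces $S$ and a leaf $v$.

\textbf{The scales.} Map the internal nodes to the complete binary tree with $2^h-1$ nodes, by turning left at each payer child and right at each sink child. Number the nodes of the binary tree $1,\dots,2^h-1$ in in-order. If $x$ is mapped to number $k$, its \emph{window} is $J_x=\{kq,\dots,kq+q-1\}$. For internal nodes $x$ and $y$ we have, elementwise,
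\begin{equation}\label{eq:order}
\begin{aligned}
J_y&<J_x &&\text{if $y$ is at or below a payer child of $x$,}\\
J_y&>J_x &&\text{if $y$ is at or below a sink child of $x$.}
\end{aligned}
\end{equation}
All windows consist of positive integers smaller than $\tau=2^hq$.

\textbf{The demands.} For every internal node $x$, every outcome of a trial at $x$, and every $t\in J_x$ with
\[ \pi_e(t-\theta)\in S, \]
we create a \emph{demand} $(u,v,t)$ of weight $h\,\mu(x)\Pr[\text{outcome}]$. For each $t$ the condition holds with probability $1/h$. Hence the total weight is $hq$.

\textbf{The grid.} The grid has one row for each leaf, in depth-first order. A node of depth $\ell$ is represented by the \emph{segment} of column $\ell+1$ that lies in the rows of its leaves. In particular, the leaves are the vertices of the last column. The \emph{link} of a non-root node is the horizontal edge in its first row that joins its segment to the segment of its parent. The segments and links form a spanning tree of the grid.

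\textbf{The drivers.} Let $M=|V|hq$. All weights are integer multiples of $1/\Lambda$, where $\Lambda=(2|\mathcal{E}|qh^q)^{2h}$. Put $Z=\Lambda M^\tau$. A demand $(u,v,t)$ of weight $w$ becomes $wZ/M^t$ copies of the driver $(u,v,M^t)$. If these drivers pay a fraction $\kappa$ of their budget, they contribute $\kappa wZ$ to the revenue. Since $h$, $q$ and $\tau$ are constants, the instance can be written down in polynomial time.

\subsection{Satisfiable Case}

\begin{lemma}\label{lem:yes}
If the Label Cover instance has value $1$, then $\OPT\ge Zh/4$.
\end{lemma}
\begin{proof}
Let $(a_i)$, $(c_j)$ satisfy all edges. Call a sink child $x(j,S)$ \emph{free} if $c_j\in S$. Call an internal node \emph{active} if neither it nor any of its ancestors is free. For each active $x$, price the link of $x(i,\theta)$ at $M^t/2$, where $t$ is the element of $J_x$ congruent to $a_i+\theta$. All other edges of the spanning tree cost $0$. Edges outside it cost $M^\tau$, which exceeds every budget.

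Consider a trial at an active node $x$, and let $t\in J_x$ be congruent to $a_i+\theta$. Then $\pi_e(t-\theta)=c_j$, so the trial creates the demand $(u,v,t)$ exactly when $c_j\in S$. These demands have total weight $\mu(x)$. For each of them, the tree path from $x$ to $v$ costs nothing, because $x(j,S)$ is free. The tree path from $x$ to $u$ has one link of price $M^t/2$ and, by \eqref{eq:order}, fewer than $h$ further links of price at most $M^{t-1}/2$. So the drivers can afford the trip and pay at least half of their budget.

Each step of the walk enters a free node with probability $1/(2h)$. At each depth $\ell<h$, the active nodes therefore have total measure $(1-1/(2h))^\ell\ge1/2$. The revenue is at least $Z\cdot\frac12\cdot\frac h2$.
\end{proof}

\section{Unsatisfiable Case}

Throughout this section, the Label Cover instance has value at most $\eta$. We prove the following bound, which together with Lemma~\ref{lem:yes} and Theorem~\ref{thm:lc} gives Theorem~\ref{thm:hard}.

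\begin{lemma}\label{lem:no}
Every pricing has revenue at most $Z(15+8\ln h)$.
\end{lemma}

\subsection{Rounding}

Fix a pricing. For leaves $u$ and $v$, let $D(u,v)$ be the least integer $t\ge0$ such that some $u$-$v$ path uses only edges of price at most $M^t$. Then $D(u,v)\le\max\{D(u,v'),D(v',v)\}$. Consequently, for each $t\ge0$ the sets $\Ball(v,t)=\{u:D(u,v)\le t\}$ partition the leaves, and
\begin{equation}\label{eq:iso}
D(v,v')<D(u,v)\quad\Longrightarrow\quad D(u,v')=D(u,v).
\end{equation}
We use no other property of $D$. For a trial at $x$, define
\[
\nu_x=\Pr[D(u,v)\in J_x],\qquad
g_x=h\cdot\Pr\bigl[D(u,v)\in J_x\text{ and }\pi_e(D(u,v)-\theta)\in S\bigr].
\]

\begin{lemma}\label{lem:round}
The revenue is at most $Z\bigl(1+\sum_x\mu(x)g_x\bigr)$.
\end{lemma}
\begin{proof}
Consider a demand $(u,v,t)$. If $D(u,v)>t$, its drivers cannot afford any path. If $D(u,v)<t$, they pay at most a fraction $|V|/M$ of their budget, so all such demands together contribute at most $Zhq|V|/M=Z$. The demands with $D(u,v)=t$ have total weight $\sum_x\mu(x)g_x$.
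\end{proof}

\subsection{Bound for a Single Node}

In general, $g_x$ can be as large as $h\nu_x$. Without a good labeling, the factor $h$ disappears.

\begin{lemma}\label{lem:node}
For every internal node $x$, we have $g_x\le\nu_x+7/h$.
\end{lemma}
\begin{proof}
For $j\in R$, a leaf $v$ and a label $c$, let
\[ W_{j,v}(c)=\Pr\bigl[D(u,v)\in J_x\text{ and }\pi_e(D(u,v)-\theta)=c\bigr], \]
where $(e,\theta,u)$ is the heads continuation at $x$ given $j$. Extend $W_{j,v}$ additively to sets of labels. The two continuations are independent given $j$, so
\begin{equation}\label{eq:W}
g_x=h\,\Ex[W_{j,v}(S)],\qquad \nu_x=\Ex[W_{j,v}(\Zq)],
\end{equation}
where $(j,S,v)$ comes from a trial. Since $v$ depends on $S$, we need a bound that holds for all leaves $v$ at once.

\emph{Step 1: no label is heavy.} Let $\alpha_j=\max_{v,c}W_{j,v}(c)$, attained at $v_j$ and $c_j$. We claim that $\Ex_j[\alpha_j]\le\sqrt{3\eta}$.

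A \emph{sample} for $i\in L$ is a pair $(\theta,u)$ with $\theta$ uniform and $u\sim\mu_{x(i,\theta)}$. It \emph{hits} the edge $e=(i,j)$ if $D(u,v_j)\in J_x$ and $\pi_e(D(u,v_j)-\theta)=c_j$. Let $\alpha_e$ be the probability of a hit, so that $\Ex_e[\alpha_e]=\Ex_j[\alpha_j]$. Let $\kappa_e=|\pi_e^{-1}(c_j)|/q$. Uniformly random labels on $L$, together with the labels $c_j$, satisfy $e$ with probability $\kappa_e$. Hence $\Ex_e[\kappa_e]\le\eta$.

Now draw two independent samples $(\theta,u)$ and $(\theta',u')$ for each $i$, and give $i$ the label $D(u,u')-\theta$. If both samples hit $e$ and $D(u',v_j)<D(u,v_j)$, then $D(u,u')=D(u,v_j)$ by \eqref{eq:iso}, and $e$ is satisfied. The probability that both hit with $D(u',v_j)=D(u,v_j)$ is at most $\kappa_e$, because the first sample then leaves only $\kappa_eq$ possible values for $\theta'$. By symmetry between the samples, $e$ is satisfied with probability at least $(\alpha_e^2-\kappa_e)/2$. So $\Ex_e[\alpha_e^2]\le3\eta$, and the claim follows.

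Call $j$ \emph{good} if $\alpha_j\le\eta^{1/4}$. By Markov's inequality and \eqref{eq:eta}, a uniform $j$ is good with probability at least $1-\eps$. Fix a good $j$ and write $W_v=W_{j,v}$.

\emph{Step 2: there are few kinds of leaves.} Let $t_0=\min J_x-1$. For a leaf $v$, let $t(v)$ be the least $t\in J_x\cup\{t_0\}$ with $\Pr[u\in\Ball(v,t)]\ge\eps$. If there is no such $t$, then $W_v(\Zq)<\eps$. Group the other leaves by the pair $(t(v),\Ball(v,t(v)))$. Distinct balls of the same radius are disjoint, so there are at most $(q+1)/\eps$ groups.

Let $v$ and $v'$ belong to the same group, with radius $t$. If $u$ is outside their common ball, then $D(u,v)=D(u,v')$ by \eqref{eq:iso}. Suppose that $u$ is inside it. If $t=t_0$, neither distance lies in $J_x$. If $t>t_0$, both distances equal $t$ unless $u\in\Ball(v,t-1)\cup\Ball(v',t-1)$, which has probability less than $2\eps$. Thus $|W_v(A)-W_{v'}(A)|\le2\eps$ for every $A\subseteq\Zq$.

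\emph{Step 3: concentration.} Choose a representative $v'$ of each group. Since $\sum_cW_{v'}(c)^2\le\eta^{1/4}$, Hoeffding's inequality gives
\[ \Pr_S\bigl[W_{v'}(S)>W_{v'}(\Zq)/h+\eps\bigr]\le\exp\bigl(-2\eps^2\eta^{-1/4}\bigr). \]
By \eqref{eq:eta}, with probability at least $1-\eps$ this happens for no representative. In that case Step~2 yields $W_v(S)\le W_v(\Zq)/h+5\eps$ for every leaf $v$. The exceptional pairs $(j,S)$ have probability at most $2\eps$, and $W_v(S)\le1$ always holds. By \eqref{eq:W}, $g_x\le\nu_x+7h\eps=\nu_x+7/h$.
\end{proof}

\subsection{Summing over the Levels}

The next lemma does not depend on the value of the Label Cover instance. It rests on the order \eqref{eq:order} of the windows.

\begin{lemma}\label{lem:levels}
We have $\sum_x\mu(x)\nu_x\le7+8\ln h$.
\end{lemma}
\begin{proof}
Give each node $z$ a radius $\lambda_z$. The root has radius $0$, a payer child inherits the radius of its parent, and a sink child of $x$ has radius $\max J_x$. By \eqref{eq:order}, $\lambda_x<\min J_x$ for every internal $x$. Hence radii never decrease along a branch.

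The \emph{anchor} of a leaf $v$ is the first node $z$ on the path from the root to $v$ with
\[ \mu_z(\Ball(v,\lambda_z))\ge1/h. \]
It exists because $z=v$ qualifies. Partition the leaves into \emph{clusters}: two leaves are in the same cluster if they have the same anchor $z$ and the same ball of radius $\lambda_z$. Each node is the anchor of at most $h$ clusters.

In a trial at $x$, let $y=x(j,S)$ be the sink child above $v$. We split the event $D(u,v)\in J_x$ according to the anchor of $v$.

\emph{The anchor is strictly below $y$.} Then $\mu_y(\Ball(v,\lambda_y))<1/h$. This ball equals $\Ball(u,\lambda_y)$, because $D(u,v)\le\lambda_y$. Given $u$ and $y$, the latter ball is fixed and $v\sim\mu_y$. So this case has probability at most $1/h$, and it contributes at most $1$ to the sum.

\emph{The anchor is $y$.} The distribution of $v$ is at most $2\mu_x$ pointwise. Each leaf is anchored at a child of at most one node $x$. So this case contributes at most $2$.

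\emph{The anchor is at or above $x$.} Consider one walk from the root, and call its final leaf $u$. For an internal node $x$ on the walk and a cluster $A$, let $Y_x(A)$ be the conditional probability that the walk ends in $A$, given its choices up to and including the choice of $j$ at $x$. In a trial at $x$ with a given $j$, the two leaves are independent, and each has at most twice the corresponding conditional distribution of the walk's final leaf. So this case contributes at most
\begin{equation}\label{eq:third}
4\,\Ex\sum_x\sum_A Y_x(A)\cdot\mathbf{1}\bigl[D(u,v)\in J_x\text{ for some }v\in A\bigr],
\end{equation}
where $x$ ranges over the internal nodes of the walk and $A$ over the clusters anchored at or above $x$.

If $A$ has anchor $z$, its leaves are within distance $\lambda_z<\min J_x$ of each other. When the indicator is $1$, \eqref{eq:iso} therefore shows that $D(u,\cdot)$ is constant on $A$. The windows along the walk are disjoint, so \emph{each cluster is counted for at most one $x$}. Hence \eqref{eq:third} is at most $4\,\Ex\sum_AY^*(A)$, where $A$ ranges over the clusters anchored at internal nodes of the walk, and $Y^*(A)$ is the maximum of $Y_x(A)$ from the anchor onward.

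Given that the walk reaches the anchor $z$ of $A$, these values form a martingale in $[0,1]$ with mean $\mu_z(A)$. Doob's maximal inequality gives $\Pr[Y^*(A)\ge s\mid z]\le\mu_z(A)/s$. Integrating over $s\in[h^{-2},1]$, we get
\[ \Ex[Y^*(A)\mid z]\le h^{-2}+2\mu_z(A)\ln h . \]
Multiply by $\mu(z)$ and sum over $z$ and $A$. The first terms add up to at most $h\cdot h\cdot h^{-2}=1$. The second terms add up to at most $2\ln h$, because the clusters are disjoint. So this case contributes at most $4+8\ln h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
By Lemmas~\ref{lem:round}, \ref{lem:node} and~\ref{lem:levels}, the revenue divided by $Z$ is at most $1+(7+8\ln h)+h\cdot7/h$.
\end{proof}

\section{A Nearly Matching Algorithm}

We now prove Theorem~\ref{thm:alg}. Discard all drivers with $u=v$. We may assume $m,\omega\ge2$, since otherwise the grid is a path and the deterministic approximation scheme of \cite{GR} applies. The algorithm returns the better of two pricings.

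\textbf{Row pricing.} Make all horizontal edges free, and give the same price to all vertical edges between the same two rows. Let $\HW$ be the best revenue of such a pricing. This is an instance of the highway problem, so \cite{GR} finds a row pricing of revenue at least $\HW/2$.

\textbf{Vertex pricing.} For a vertex $w$, let
\[ \sigma_w=\max_{c\ge0}\;c\cdot\bigl|\{\text{drivers with endpoint $w$ and budget at least $c$}\}\bigr|, \]
attained at $c_w$, and put $\VP=\sum_w\sigma_w$. Split $V$ into four classes by the parities of the row and the column, and take a class $U$ with $\sum_{w\in U}\sigma_w\ge\VP/4$. The set $U$ is independent, and deleting any subset of it leaves the grid connected. Choose a uniformly random subset $U'\subseteq U$. Price all edges at each $w\in U'$ at $c_w$, and all other edges at $0$. A trip with exactly one endpoint $w$ in $U'$ costs $c_w$. These trips give an expected revenue of at least $\VP/8$, and the method of conditional expectations finds a set $U'$ that achieves this.

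Theorem~\ref{thm:alg} thus follows from the next lemma. The constructions in its proof serve only the analysis.

\begin{lemma}\label{lem:structure}
$\OPT=O(\omega)\cdot(\VP+\HW)$.
\end{lemma}

Halving all prices and adding a tiny positive amount to each loses at most half of the revenue. So it suffices to bound the revenue of a fixed pricing with positive prices. From now on we consider only the drivers who pay under it. For each of them, fix a cheapest path $\gamma$, and write $d$ for its cost.

\subsection{Decomposition}

We recursively define random connected vertex sets, called \emph{regions}, starting with $V$. For a region $X$, let $\Pi_X$ be a cheapest path in $G[X]$ from a vertex $o$ in the first row of $X$ to a vertex in its last row. For $w\in X$, let $\varphi(w)$ be its distance from $o$ and $\delta(w)$ its distance from $\Pi_X$, both in $G[X]$.

We build a map $f:X\to\Pi_X$, beginning with $f(w)=w$ on $\Pi_X$. Draw $\xi\in[0,1)$ uniformly and put $\rho_k=2^{k+\xi}$ for $k\in\mathbb{Z}$. For each $k$, cut the real line into intervals of length $\rho_k$, with an independent uniform shift. Each such interval $I$ defines a \emph{box}
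\[ \{w\in X:\ \delta(w)<\rho_k,\ \varphi(w)\in I\} \]
of stage $k$. The stages run in increasing order, and nothing happens while $\rho_k$ is below the least edge price. In stage $k$, consider each connected component of the unassigned vertices of each box. If it has a neighbor $w'$ in the same box that was assigned before this stage, choose one such neighbor and map the whole component to $f(w')$. This procedure has three properties.
\begin{enumerate}[nosep,label=(\roman*)]
\item Every fiber of $f$ is connected.
\item If $w$ is assigned by the end of stage $k$, then $|\varphi(f(w))-\varphi(w)|\le2\rho_k$.
\item Given $\xi$, a vertex $w$ with $\delta(w)<\rho_k$ is assigned by the end of stage $k$ with probability at least $1-\delta(w)/\rho_k$.
\end{enumerate}
The first two follow by induction, using $\rho_k+2\rho_{k-1}=2\rho_k$. For the third, a cheapest path from $w$ to $\Pi_X$ lies in a single box with at least this probability, and then $w$ is assigned. In particular, all vertices are assigned almost surely.

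Put $\psi_X(w)=\varphi(f(w))/2$. The \emph{children} of $X$ are obtained by deleting from each fiber its vertex of $\Pi_X$ and taking the connected components of what remains of that fiber. We recurse on the children with fresh randomness.

The paths $\Pi_X$ are disjoint, and $\Pi_X$ meets every row that $X$ meets. So each row meets at most $\omega$ regions. A fiber that meets a row contains either a vertex of $\Pi_X$ in that row or a child of $X$ that meets it. Hence
\begin{equation}\label{eq:fibers}
\text{each row meets at most $2\omega$ fibers, counted over all regions.}
\end{equation}

For a driver $(u,v,b)$, let $X$ be the smallest region that contains $\gamma$. Call her \emph{kept} if $d/5\le|\psi_X(u)-\psi_X(v)|\le d$, and \emph{lost} otherwise.

\begin{lemma}\label{lem:lost}
The expected total payment of the lost drivers is $O(\omega)\cdot\VP$.
\end{lemma}
\begin{proof}
Condition on the creation of a region $X$. Consider a driver with $\gamma\subseteq X$, and let $\Delta=\max\{\delta(u),\delta(v)\}$. We claim that she is lost at $X$ with probability at most $40\min\{d/\Delta,\Delta/d\}$. This is trivial for $d/20<\Delta<2d$.

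Suppose that $\Delta\ge2d$. The values of $\delta$ on $\gamma$ lie in an interval of length $d$ inside $[\Delta/2,\infty)$. This interval contains some $\rho_k$ with probability at most $\log_2(1+2d/\Delta)\le3d/\Delta$. The probability that some stage with $\rho_k>\Delta/2$ separates the values of $\varphi$ on $\gamma$ is at most $\sum d/\rho_k\le4d/\Delta$. If neither event occurs, then in each stage $\gamma$ either avoids all boxes or lies inside one. Its vertices are then assigned together, and $\gamma$ lies in a child of $X$.

Suppose that $\Delta\le d/20$. Since $\Pi_X$ is a cheapest path from $o$, we have $d-4\Delta\le|\varphi(u)-\varphi(v)|\le d$. Take $k$ with $d/20<\rho_k\le d/10$. By (iii), both endpoints are assigned by the end of stage $k$, except with probability at most $40\Delta/d$. If they are, (ii) gives $0.2d\le|\psi_X(u)-\psi_X(v)|\le0.7d$. This proves the claim.

Drivers with $\Delta=0$ are never lost at $X$. Charge each other driver to an endpoint $w$ with $\delta(w)=\Delta$. For each integer $k$, the drivers charged to $w$ with $2^k\le d/\delta(w)<2^{k+1}$ have budgets of at least $2^k\delta(w)$, so together they pay at most $2\sigma_w$. Each of them is lost at $X$ with probability $O(2^{-|k|})$. The expected loss at $X$ is therefore $O(\sum_{w\in X}\sigma_w)$. Finally, each vertex lies in at most $\omega$ regions.
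\end{proof}

Fix an outcome in which the lost drivers pay $O(\omega)\cdot\VP$. It remains to bound the sum of $|\psi_X(u)-\psi_X(v)|$ over the kept drivers.

\subsection{Lanes}

For each region $X$ and each $\chi\in\{\psi_X,-\psi_X\}$, we define a directed forest. Its nodes in row $r$ are the distinct values of $\chi$ on the vertices of $X$ in that row. A node of value $y$ has an arc to the node of least value $y'\ge y$ in the next row, if there is one. By \eqref{eq:fibers}, all forests together have at most $4\omega$ nodes in each row.

Consider a kept driver with region $X$, and name her endpoints so that their rows satisfy $r_u\le r_v$. Choose $\chi$ with $\chi(u)\le\chi(v)$. Her \emph{route} starts at the node $\chi(u)$ in row $r_u$ and follows arcs until row $r_v$.

The route exists and ends at a value of at most $\chi(v)$. To see this, walk from $u$ to $f(u)$ inside a fiber, then along $\Pi_X$ to $f(v)$, and then inside a fiber to $v$. The value of $\chi$ never decreases along this walk, and the first visits to the rows $r_u,\dots,r_v$ occur in order. By induction, the route reaches each of these rows at a value no larger than the value at the walk's first visit.

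Partition each forest into directed paths, called \emph{lanes}, going from top to bottom. A node without incoming arcs starts a lane. At any other node, the incoming lane that started earliest continues, with ties broken arbitrarily. (This is the elder rule from persistent homology.) Every other incoming lane ends and gives the continuing lane a \emph{span} $[s,c]$, where $s$ is the first row of the ending lane and $c$ is the row of the node.

For a lane $P$, let $P(r)$ be its value in row $r$, and let $n_P(r)$ be the number of its spans that contain $r$. The spans of $P$ lie within the rows of $P$. A span containing $r$ comes from a lane with a node in row $r$ or $r-1$. Summing over the lanes with a node in row $r$ therefore gives
\begin{equation}\label{eq:ply}
\sum_P\bigl(1+n_P(r)\bigr)\le12\omega .
\end{equation}

Assign each kept driver to the lane $P$ on which her route ends, and let $c$ be the first row in which the route is on $P$. If $c>r_u$, the route arrives from a lane that gives $P$ a span $[s,c]$. Here $s\le r_u$, because a route only ever moves to lanes that started no later. If $c=r_u$, put $s=c$. In both cases,
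\[ s\le r_u\le c\le r_v
\qquad\text{and}\qquad
\chi(u)\le P(c)\le P(r_v)\le\chi(v). \]

\subsection{Analysis of a Single Lane}

Fix a lane $P$. We define nested intervals of rows, called \emph{zones}, starting with the interval of all rows of $P$. A zone $Y$ has \emph{posts} $z_0<z_1<\cdots$, where $z_0=\min Y$. While $z_i<\max Y$, the next post is
\[ z_{i+1}=\max\bigl(\{z_i+1\}\cup\{c:\ [s,c]\subseteq Y\text{ is a span with }s\le z_i\}\bigr). \]
Each nonempty interval strictly between two consecutive posts is a child zone of $Y$.

Every child zone is covered by a span that is contained in its parent but not in the child. Hence row $r$ lies in at most $1+n_P(r)$ zones. Also, by the choice of the posts,
\begin{equation}\label{eq:onepost}
\text{for a span $[s,c]\subseteq Y$, at most one post of $Y$ lies in $[s,c)$.}
\end{equation}
The \emph{bundle} of a post $z$ of $Y$ consists of the spans $[s,c]\subseteq Y$ with $s\le z<c$. Such a span is contained in no child zone. By \eqref{eq:onepost}, each span therefore belongs to at most one bundle. Within each bundle, fix an ordering of the spans by nondecreasing left end.

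For each row $r$ of $P$, let $K_P(r)$ consist of the following rows, whenever they exist:
\begin{enumerate}[nosep,label=(\alph*)]
\item $r$ itself, and the right end of each span that contains $r$;
\item for each zone containing $r$, its first two posts that are at least $r$;
\item for each zone containing $r$, with $z$ its last post that is at most $r$, the largest right end in the bundle of $z$ that is at most $r$;
\item for each bundle in which exactly $k\ge1$ spans contain $r$, its $k$ largest right ends (with multiplicity) and the right ends of its first $k$ spans.
\end{enumerate}
Since the bundles are disjoint, $|K_P(r)|=O(1+n_P(r))$.

\begin{lemma}\label{lem:split}
For each driver assigned to $P$, there are $z\in K_P(r_u)$ and $z'\in K_P(r_v)$ with $c\le z\le z'\le r_v$ such that one of the following holds:
\begin{enumerate}[nosep]
\item $z=z'$;
\item $z'=r_v$, and some zone containing $[r_u,r_v]$ has $z$ as its first or second post that is at least $r_u$.
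\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be the smallest zone that contains $[s,r_v]$. By minimality, $[s,r_v]$ contains a post of $Y$.

If $[c,r_v]$ contains a post, let $z$ be the first one, and let $z'=r_v$. By \eqref{eq:onepost}, at most one post lies in $[r_u,c)$. So the second alternative holds, and the memberships follow from (a) and (b).

Otherwise, the last post $z^*\le r_v$ satisfies $s\le z^*<c$, and $[s,c]$ belongs to its bundle. In this bundle, let $k$ spans contain $r_u$, and let $k'$ spans have a right end greater than $r_v$. The latter all contain $r_v$.

If $k>k'$, let $z=z'$ be the largest right end in the bundle that is at most $r_v$. It is at least $c$, and it is the $(k'+1)$-th largest right end. So it lies in $K_P(r_u)$ by (d) and in $K_P(r_v)$ by (c).

If $k\le k'$, then $r_u<z^*$, since otherwise those $k'$ spans and $[s,c]$ would all contain $r_u$. So the spans of the bundle that contain $r_u$ are exactly those whose left end is at most $r_u$. These are its first $k$ spans, and $[s,c]$ is one of them. At least $k'\ge k$ spans of the bundle contain $r_v$, so $c\in K_P(r_v)$ by (d). Also $c\in K_P(r_u)$ by (a). Take $z=z'=c$.
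\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
For each kept driver, use Lemma~\ref{lem:split} to write
\[ \chi(v)-\chi(u)=\bigl(P(z)-\chi(u)\bigr)+\bigl(P(z')-P(z)\bigr)+\bigl(\chi(v)-P(z')\bigr). \]
All three terms are nonnegative, and their sum is at most her budget.

\emph{The outer terms.} For a vertex $w$ in row $r$, any outer term at $w$ has the form $|P(z)-\chi(w)|$, where $P$ has a node in row $r$ and $z\in K_P(r)$. The lane determines $\chi$, so by \eqref{eq:ply} there are only $O(\omega)$ such values. The drivers who use one value at $w$ can all afford it, so these terms add up to at most $\sigma_w$. All outer terms together are thus $O(\omega)\cdot\VP$.

\emph{The middle terms.} By \eqref{eq:ply}, each row lies in at most $12\omega$ zones, over all lanes. Zones are intervals, so we can color them with $12\omega$ colors such that zones of the same color are disjoint. For each color we define a random row pricing. In each zone of that color, with lane $P$, select each interval $[z_i,z_{i+1}]$ between consecutive posts independently with probability $1/2$. If it is selected, charge $P(r+1)-P(r)$ between rows $r$ and $r+1$ for all $z_i\le r<z_{i+1}$. All other prices are $0$.

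A driver with a nonzero middle term satisfies the second alternative of Lemma~\ref{lem:split}. Consider the color of her zone. The range $[r_u,z]$ is covered by at most two of its intervals, both ending at or before the post $z$. With probability at least $1/4$, neither is selected. Conditioned on this, her trip costs at most $P(r_v)-P(z)$, so she pays, and her expected payment is half of this amount. The middle terms of one color therefore add up to at most $8\,\HW$, and all middle terms add up to at most $96\omega\,\HW$.

Each kept driver pays at most $5(\chi(v)-\chi(u))$. Together with Lemma~\ref{lem:lost}, this proves the lemma.
\end{proof}

\section{Conclusion and Future Work}

Assuming $\mathrm{P}\ne\mathrm{NP}$, the best constant ratio for complete grids of fixed width $\omega$ lies between $\Omega(\omega/\log\omega)$ and $O(\omega)$. We have not closed the logarithmic gap. In the lower bound, the logarithm enters only through the maximal inequality in Lemma~\ref{lem:levels}. An improved algorithm might use running time that grows with $\omega$ to serve several levels at once.

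Theorem~\ref{thm:hard} says nothing about widths below $250$, and it would be interesting to know the exact threshold for $\omega=2$. It also concerns only ratios that do not grow with $m$. Our hard instances use a number of budget scales that is exponential in $\omega$, and we do not know whether nearly linear hardness persists with polynomially many.

\end{document}
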